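# Accelerated Stochastic Optimization and Online Learning with the Optimal Noise Term for Every Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic gradient methods minimize a smooth loss plus a regularizer at rates that are optimal for the worst regularizer. These rates depend on the total variance of the gradient, and so show no statistical benefit from regularization. In this paper, we determine the optimal noise term for every convex regularizer under Gaussian gradient noise. Up to a universal constant, it is the Jensen gap of a conjugate function at noise level $1/\sqrt N$. One algorithm, called GAGE (Gaussian-perturbed Accelerated GradiEnt), attains this term together with the accelerated deterministic term. It uses the regularizer only through the Euclidean proximal map, and its guarantees extend to sub-Gaussian noise. For strongly convex losses, GAGE also satisfies an oracle inequality in which an effective dimension replaces the ambient one, even for non-convex models. Corresponding regret bounds hold in online learning.

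## 1 Introduction

Many learning problems take the form
$$\min_{x\in\mathbb R^d}\ \{\phi(x)\equiv f(x)+\psi(x)\},\tag{1}$$
where $f$ is an expected loss, observed through stochastic gradients, and $\psi$ is a known regularizer or constraint. Following Lan [2], Hu, Kwok and Pan [1] introduced the accelerated method SAGE, which handles $\psi$ by Euclidean proximal steps. After $N$ gradients, its error for convex and for $\mu$-strongly convex objectives is, respectively,
$$\mathcal O\big(LD^2/N^2+D\sqrt{\operatorname{tr}\Sigma/N}\big)\quad\text{and}\quad\mathcal O\big(LD^2/N^2+\operatorname{tr}\Sigma/(\mu N)\big).\tag{2}$$
Here $L$ is the smoothness constant, $D$ bounds the distance to the solution, and $\Sigma$ is the noise covariance. Ghadimi and Lan [3] made the first term decay geometrically when $\mu>0$.

The bounds in (2) are optimal when $\psi$ is zero or the indicator of a Euclidean ball. However, a regularizer is normally chosen to reduce the effect of noise, and (2) does not reflect this. With noise variance $\sigma^2$ in each coordinate, it pays $\sigma^2d$ whatever structure $\psi$ imposes.

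The usual remedy is to design a geometry for each regularizer. Mirror descent gives a logarithmic dependence on $d$ for $\ell_1$ problems [4, 5], where Euclidean gradient methods can be far from optimal [6]. Fast rates are known for sparse minimizers [7, 8] and for group-sparse and low-rank ones [9], and an accelerated method for sparse recovery is given in [10]. For norm-bounded gradients, a nearly optimal mirror map always exists [11], but the general construction of [12] takes time exponential in $d$. Gaussian widths appear in the analysis of noisy mirror descent once a suitable map is supplied [13]. Instance-wise optimality has been studied asymptotically [14].

Two questions remain. What is the optimal rate for a *given* regularizer? Can it be reached, with acceleration, using only the proximal map that SAGE uses?

We answer both for the noise term. Let $h$ be the convex conjugate of $\psi+\frac\mu2\|\cdot\|^2$, let $Z\sim\mathcal N(0,\Sigma)$, and put
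$$\omega(\tau)=\sup_v\ \{\mathbb E\,h(v+\tau Z)-h(v)\}.$$
For every convex $\psi$, every $\Sigma$ and every $\mu\ge0$, the proposed algorithm has error $\mathcal O(\omega(N^{-1/2}))$ plus the accelerated deterministic term. No algorithm has worst-case error below $\omega(N^{-1/2})/4$. For a constraint set and $\mu=0$, this noise term is the Gaussian width of the set divided by $\sqrt N$.

We also prove an instance-wise bound, and an oracle inequality with the effective dimension familiar from proximal denoising [15]. The latter does not require $\psi$ to be convex. Finally, we extend the method to online learning with noisy gradients.

## 2 Setting and Mathematical Background

Throughout, $\psi$ is proper, lower semicontinuous and bounded below by an affine function. It is convex only where stated. Write $A=\operatorname{dom}\psi$. We assume that $\nabla f$ is $L$-Lipschitz and that $f$ is $\mu$-strongly convex on the convex hull of $A$, with $0\le\mu\le L$. If $\mu>0$, let $\kappa=L/\mu$. If $\mu=0$, we assume that $A$ is bounded. Its diameter is denoted by $D$.

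**(Convex order)** Write $X\preceq Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for all convex $F:\mathbb R^d\to\mathbb R$. By Jensen's inequality, $cZ\preceq c'Z$ for $0\le c\le c'$.

A query at $x_t$ returns $G_t=g_t+\Delta_t$, where $g_t=\nabla f(x_t)$. We assume that, for a known $\Sigma$,
$$\Delta_t\preceq Z\sim\mathcal N(0,\Sigma)\quad\text{conditionally on the past.}\tag{3}$$
The law of the noise may depend on the query and on the history.

Assumption (3) covers sub-Gaussian noise. Indeed, by the comparison theorem in [16], there is a universal $c$ such that $X\preceq cZ$ whenever $\mathbb Ee^{\langle v,X\rangle}\le e^{v^\top\Sigma v/2}$ for all $v$. Our proofs use only (3).

**(Jensen gap)** Define
$$h(v)=\sup_a\Big\{\langle v,a\rangle-\psi(a)-\frac\mu2\|a\|^2\Big\},\qquad J(v,\tau)=\mathbb Eh(v+\tau Z)-h(v),$$
so that $\omega(\tau)=\sup_vJ(v,\tau)$. The Gaussian width of $A$ is $\operatorname{gw}(A)=\mathbb E\sup_{a\in A}\langle Z,a\rangle$.

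**Lemma 1.**

*(a) $J(v,\cdot)$ is convex and nondecreasing on $[0,\infty)$, and $J(v,0)=0$.*

*(b) $\omega(\tau')\le(1+\tau'^2/\tau^2)\,\omega(\tau)$ for all $\tau,\tau'>0$.*

*(c) If $\psi$ is convex and $\mu>0$, then $\omega(\tau)\le\tau^2\operatorname{tr}\Sigma/(2\mu)$. If $A$ is bounded, then $\omega(\tau)\le\tau\operatorname{gw}(A)$, with equality when $\mu=0$ and $\psi$ is an indicator.*

*Proof.* For (a), note that $J(v,\cdot)$ is convex and even. For (b), adding independent Gaussians gives
$$J(v,\sqrt{\tau^2+\tau'^2})=J(v,\tau)+\mathbb EJ(v+\tau Z,\tau').$$
Hence $\omega(\sqrt k\,\tau)\le k\,\omega(\tau)$ for positive integers $k$, and (b) follows by monotonicity.

In the first case of (c), $\nabla h$ is $1/\mu$-Lipschitz. In the second, $h(v+\tau Z)\le h(v)+\tau\sup_{a\in A}\langle Z,a\rangle$. For an indicator with $\mu=0$, this is an equality at $v=0$. ∎

Since $\operatorname{gw}(A)\le D\sqrt{\operatorname{tr}\Sigma}$, for convex $\psi$ the quantity $\omega(N^{-1/2})$ never exceeds the noise terms in (2).

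**(Effective dimension)** For $u\in A$, define
$$\delta(u)=\sup_{\tau>0}\ \tau^{-2}\,\mathbb E\sup_a\big\{2\tau[\langle Z,a-u\rangle-\psi(a)+\psi(u)]-\|a-u\|^2\big\}.$$

**Lemma 2.** *If $\psi$ is convex, then $\delta(u)\le\mathbb E\operatorname{dist}^2(Z,\partial\psi(u))$. If $\psi$ is the indicator of any closed set $A$, then*
$$\delta(u)\le\mathbb E\sup_{a\in A\setminus\{u\}}\frac{\langle Z,a-u\rangle_+^2}{\|a-u\|^2}.$$
*Moreover, for any $\psi$, if $\mu>0$, $\zeta\preceq\tau Z$, and $a$ is any random point of $A$, then*
$$\mathbb E\Big[\langle\zeta,a-u\rangle-\tau(\psi(a)-\psi(u))-\frac\mu{16}\|a-u\|^2\Big]\le\frac{4\tau^2\delta(u)}\mu.\tag{4}$$

*Proof.* For $p\in\partial\psi(u)$, the expression in braces is at most
$$2\tau\langle Z-p,a-u\rangle-\|a-u\|^2\le\tau^2\|Z-p\|^2.$$
For an indicator, maximize over the length of $a-u$.

For (4), take the supremum over $a$. This is a convex function of $\zeta$, so $\zeta$ may be replaced by $\tau Z$. Then apply the definition of $\delta(u)$ with $8\tau/\mu$ in place of $\tau$. ∎

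## 3 Perturbed Accelerated Gradient Method for Stochastic Learning

Algorithm 1 presents the method. Its outer loop is accelerated dual averaging, as in [17]. The usual proximal step is replaced by an average of several proximal steps, each with a fresh Gaussian perturbation. The auxiliary points $c_{t,j}$ keep this average stable from one iteration to the next.

---
**Algorithm 1** GAGE (Gaussian-perturbed Accelerated GradiEnt).

Input: $x_1\in A$ and positive sequences $\{w_t\},\{\lambda_t\},\{\theta_t\},\{\gamma_t\},\{s_t\}$.

Initialize: $y_0=z_0=\bar c_0=x_1$, $\ W_0=\gamma_0=0$, $\ M_0\equiv0$.

**for** $t=1$ to $N$ **do**

1. Set $W_t=W_{t-1}+w_t$, $\ \alpha_t=w_t/W_t$, $\ \rho_t=\gamma_t-\gamma_{t-1}$ and $n_t=8\lceil\gamma_t/\theta_t\rceil$.
2. Query $G_t$ at $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$.
3. Set $M_t(a)=M_{t-1}(a)+w_t\langle G_t,a\rangle+w_t\lambda_t\psi(a)+\frac{\theta_t+\rho_t}2\|a-x_t\|^2$.
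4. Set $c_{t,1}=(\gamma_{t-1}\bar c_{t-1}+\rho_tx_t)/\gamma_t$. For $j=1,\dots,n_t$, draw a fresh $Z_{t,j}\sim\mathcal N(0,\Sigma)$ and set
$$a_{t,j}\in\arg\min_a\Big\{M_t(a)-\frac{\gamma_t}2\|a-c_{t,j}\|^2-s_t\langle Z_{t,j},a\rangle\Big\},\qquad c_{t,j+1}=c_{t,j}+\frac2{n_t}(a_{t,j}-c_{t,j}).$$
5. Let $z_t$ and $\bar c_t$ be the averages of $a_{t,j}$ and of $c_{t,j}$ over $j\le n_t$.
6. Set $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$.

**end for**

Output $y_N$.

---

We always require
$$\gamma_{t-1}\le\gamma_t\le2\gamma_{t-1}\quad\text{and}\quad s_{t-1}\ge w_t\qquad(t\ge2).\tag{5}$$
Each minimization in step 4 is one Euclidean proximal step (Section 3.3), with ties broken measurably. Comparing its output with a fixed point of $A$ shows that the output grows at most linearly in the input, and that $\psi$ at the output grows at most quadratically. By induction, all iterates are square integrable, and all terms in the analysis are integrable.

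### 3.1 Convergence Analysis

Write $\operatorname{avg}_j$ for the average over $j\le n_t$. We begin with a deterministic property of the inner loop.

**Lemma 3.** *Let*
$$R_t=\operatorname{avg}_j\Big[\Big(\frac{\theta_t}4+\frac{\rho_t}2\Big)\|a_{t,j}-x_t\|^2+\frac{\gamma_{t-1}}2\|a_{t,j}-\bar c_{t-1}\|^2-\frac{\gamma_t}2\|a_{t,j}-c_{t,j}\|^2\Big].$$
*Then $\sum_{t=1}^NR_t\ge\sum_{t=1}^N\frac{\gamma_t}{16}\|z_t-z_{t-1}\|^2$.*

*Proof.* Fix $t$ and put
$$\eta=2/n_t\le1/4,\qquad V=\operatorname{avg}_j\|a_{t,j}-z_t\|^2,\qquad U=\operatorname{avg}_j\|a_{t,j}-c_{t,j}\|^2.$$
The update of $c_{t,j}$ gives
$$\|c_{t,j+1}-z_t\|^2=(1-\eta)\|c_{t,j}-z_t\|^2+\eta\|a_{t,j}-z_t\|^2-\eta(1-\eta)\|a_{t,j}-c_{t,j}\|^2.$$
Sum over $j$, divide by $\eta n_t=2$, and use the convexity of $\|\cdot\|^2$. This yields
$$(1-\eta)U\le V-\|\bar c_t-z_t\|^2+\tfrac12\|c_{t,1}-z_t\|^2.$$
Since $1\le(1-\eta)^{-1}\le4/3$,
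$$U\le\Big(1+\frac8{3n_t}\Big)V-\|\bar c_t-z_t\|^2+\frac23\|c_{t,1}-z_t\|^2.$$

Let $S_t=\rho_t\|z_t-x_t\|^2+\gamma_{t-1}\|z_t-\bar c_{t-1}\|^2$. The choice of $c_{t,1}$ implies $S_t\ge\gamma_t\|c_{t,1}-z_t\|^2$. Also, $\operatorname{avg}_j\|a_{t,j}-x\|^2=V+\|z_t-x\|^2$ for every $x$. Therefore,
$$R_t\ge\frac{\theta_t}4V+\frac{S_t}2+\frac{\gamma_t}2(V-U)\ge\frac{S_t}6+\frac{\gamma_t}2\|\bar c_t-z_t\|^2,$$
where the last step uses $4\gamma_t/(3n_t)\le\theta_t/6$.

Now $S_1=\gamma_1\|z_1-z_0\|^2$. For $t\ge2$, the Cauchy–Schwarz inequality and (5) give
$$\frac{S_t}6+\frac{\gamma_{t-1}}2\|\bar c_{t-1}-z_{t-1}\|^2\ge\frac{\gamma_{t-1}}8\|z_t-z_{t-1}\|^2\ge\frac{\gamma_t}{16}\|z_t-z_{t-1}\|^2.$$
Summing over $t$ proves the claim. ∎

For the analysis, let $(a_t,Z_t)$ denote $(a_{t,j},Z_{t,j})$ at an independent, uniformly random index $j$. Define
$$\zeta_1=s_1Z_1-w_1\Delta_1,\qquad\zeta_t=(s_t-s_t^-)Z_t,\quad s_t^-=\sqrt{s_{t-1}^2-w_t^2}\qquad(t\ge2).$$
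The next proposition is the main step. It exchanges the gradient noise $w_t\Delta_t$ for the vector $\zeta_t$, whose scale will be smaller by a factor of order $\sqrt t$.

**Proposition 1.** *Under (3) and (5), for every $u\in A$,*
$$\begin{aligned}&\sum_{t=1}^N\mathbb E\Big[w_t\langle g_t,z_t-u\rangle+w_t\lambda_t(\psi(a_t)-\psi(u))+\frac{\theta_t}4\|a_t-x_t\|^2+\frac{\gamma_t}{16}\|z_t-z_{t-1}\|^2\Big]\\&\qquad\le\sum_{t=1}^N\mathbb E\Big[\frac{\theta_t+\rho_t}2\|u-x_t\|^2+\langle\zeta_t,a_t-u\rangle\Big].\end{aligned}\tag{6}$$

*Proof.* Put $H_t(a,c)=M_t(a)-M_t(u)-\frac{\gamma_t}2\|a-c\|^2$. For $t\ge1$, define
$$F_t(\zeta)=\operatorname{avg}_j\min_a\{H_t(a,c_{t,j})-\langle\zeta,a-u\rangle\},\qquad\Phi_t=\mathbb EF_t(s_tZ),$$
where $Z$ is independent of the run. The function $F_t$ is finite and concave. Taking $a=u$ shows that $\Phi_t\le0$.

Since $Z_{t,j}$ is independent of $(M_t,c_{t,j})$, it may replace $Z$ in the $j$th summand. Thus,
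$$\Phi_t=\mathbb E\operatorname{avg}_j\big[H_t(a_{t,j},c_{t,j})-s_t\langle Z_{t,j},a_{t,j}-u\rangle\big].\tag{7}$$

Let $t\ge2$. The function $F_{t-1}$ is determined before round $t$, and $Z_{t,j}$ is independent of the pair $(F_{t-1},\Delta_t)$. By concavity and (3), with $Z'$ an independent copy of $Z$,
$$\mathbb EF_{t-1}(s_t^-Z_{t,j}-w_t\Delta_t)\ge\mathbb EF_{t-1}(s_t^-Z_{t,j}-w_tZ')=\Phi_{t-1}.$$
The equality holds because $(s_t^-)^2+w_t^2=s_{t-1}^2$.

On the left, bound each minimum in $F_{t-1}$ by its value at $a=a_{t,j}$, and use the concavity of $H_{t-1}(a,\cdot)$. Averaging over $j$ gives
$$\Phi_{t-1}\le\mathbb E\operatorname{avg}_j\big[H_{t-1}(a_{t,j},\bar c_{t-1})-\langle s_t^-Z_{t,j}-w_t\Delta_t,\,a_{t,j}-u\rangle\big].\tag{8}$$
Subtract (8) from (7). The term containing $\Delta_t$ in (8) cancels the noise in $M_t-M_{t-1}$, leaving
$$\begin{aligned}\Phi_t-\Phi_{t-1}\ge\mathbb E\Big[&w_t\langle g_t,z_t-u\rangle+w_t\lambda_t(\psi(a_t)-\psi(u))+\frac{\theta_t}4\|a_t-x_t\|^2+R_t\\&-\frac{\theta_t+\rho_t}2\|u-x_t\|^2-\langle\zeta_t,a_t-u\rangle\Big].\end{aligned}$$
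For $t=1$ and $\Phi_0=0$, the same relation holds with equality by (7). Sum over $t$, and apply $\Phi_N\le0$ and Lemma 3. ∎

We now choose the parameters. Fix integers $K\ge2$ and $P\ge0$, and let
$$k_t=\max\{\min(t,K),\,t-P\}.$$
This counter pauses for $P$ rounds on reaching $K$. We allow $P>0$ only if $\mu>0$ and $K\ge12\sqrt\kappa$. If $P=0$, then $k_t=t$ and $K$ plays no role.

With $r=\frac{K+1}{K-1}$ and a constant $b\ge0$, set
$$W_t=\frac{k_t(k_t+1)}2r^{t-k_t},\quad\gamma_t=16Lr^{t-k_t},\quad\theta_t=\frac{\mu w_t}2+b\sqrt t,\quad s_t=3W_t\sqrt{\alpha_t},\tag{9}$$
where $w_t=W_t-W_{t-1}$. This gives $\alpha_t=2/(k_t+1)$. We take $b>0$ if $\mu=0$, and $b=0$ otherwise. Let $p_t=w_t/W_N$, so that $y_N=\sum_tp_tz_t$.

**Lemma 4.** *The parameters (9) satisfy (5). Moreover:*

*(a) $\gamma_t\ge8LW_t\alpha_t^2$, and $\rho_t\le\mu w_t/4$ for $t\ge2$;*

*(b) $\zeta_t/w_t\preceq4\sqrt{\alpha_t}\,Z$;*

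*(c) $\sum_{i\le t}w_i\alpha_i\le2W_t\alpha_t$.*

*Proof.* We have $\gamma_t=32LW_t/(k_t(k_t+1))$. This is constant while the counter advances. During the pause, $\gamma_t/\gamma_{t-1}=r\le2$ and
$$\rho_t=\frac{32Lw_t}{K(K+1)}\le\frac{\mu w_t}4.$$
This proves (a) and the first part of (5).

For $t\ge2$, whether or not the counter advances,
$$\alpha_t\le\min(\alpha_{t-1},2/3),\qquad(1-\alpha_t)\alpha_{t-1}\le\alpha_t(1-\alpha_t/2).$$
The second inequality gives (c) by induction, and also gives $s_t\ge s_{t-1}$. The first gives
$$s_{t-1}\ge3W_{t-1}\sqrt{\alpha_t}\ge W_t\sqrt{\alpha_t}\ge w_t,$$
which completes (5). It follows that
$$0\le s_t-s_t^-\le s_t-s_{t-1}+w_t^2/s_{t-1}\le4w_t\sqrt{\alpha_t}.$$
This is (b) for $t\ge2$. Finally, $\zeta_1=3Z_1-\Delta_1\preceq\sqrt{10}\,Z\preceq4Z$. ∎

When $\psi$ is convex, let $x^*$ minimize (1), and put $v^*=\mu x^*-\nabla f(x^*)$.

**Corollary 1.** *Let $\epsilon_N(u)=\big(8L\|u-x_1\|^2+\frac b2N^{3/2}D^2\big)/W_N$, where the second summand is omitted if $b=0$. For every $u\in A$,*
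$$\mathbb Ef(y_N)-f(u)\le\epsilon_N(u)+\sum_tp_t\,\mathbb E\Big[\Big\langle\frac{\zeta_t}{w_t},a_t-u\Big\rangle-\lambda_t(\psi(a_t)-\psi(u))-\frac\mu{16}\|a_t-u\|^2\Big].\tag{10}$$
*If $\psi$ is convex and $\lambda_t\equiv1$, then*
$$\mathbb E\phi(y_N)-\phi(x^*)\le2\epsilon_N(x^*)+4\sum_tp_tJ(v^*,8\sqrt{\alpha_t}).\tag{11}$$

*Proof.* Since $y_t-x_t=\alpha_t(z_t-z_{t-1})$, smoothness and strong convexity give
$$W_tf(y_t)\le W_{t-1}f(y_{t-1})+w_t\Big[f(u)+\langle g_t,z_t-u\rangle-\frac\mu2\|u-x_t\|^2\Big]+\frac{LW_t\alpha_t^2}2\|z_t-z_{t-1}\|^2.$$
Sum over $t$ and insert (6). By Lemma 4(a), the terms in $\|z_t-z_{t-1}\|^2$ are absorbed. The contributions of $\rho_1=16L$ and of $b$ total at most $W_N\epsilon_N(u)$. The remaining quadratic terms in round $t$ are at most
$$-\frac{\mu w_t}8\big(\|a_t-x_t\|^2+\|u-x_t\|^2\big)\le-\frac{\mu w_t}{16}\|a_t-u\|^2.$$
This proves (10).

For (11), let
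$$B(a)=\psi(a)-\psi(x^*)+\langle\nabla f(x^*),a-x^*\rangle.$$
This function is convex and nonnegative, and it vanishes at $x^*$. Expanding the definition of $h$ shows that
$$\Gamma(\zeta)\equiv\sup_a\Big\{\langle\zeta,a-x^*\rangle-B(a)-\frac\mu2\|a-x^*\|^2\Big\}=h(v^*+\zeta)-h(v^*)-\langle\zeta,x^*\rangle.\tag{12}$$
Thus $\Gamma$ is convex and $\mathbb E\Gamma(\tau Z)=J(v^*,\tau)$. Evaluating the supremum at $x^*+(a-x^*)/4$ gives, for every $a$,
$$\langle\zeta,a-x^*\rangle-B(a)-\frac\mu8\|a-x^*\|^2\le4\Gamma(\zeta).$$

Put $\mathcal E=\mathbb Ef(y_N)+\sum_tp_t\mathbb E\psi(a_t)-\phi(x^*)$. Convexity of $\psi$ gives $\mathcal E\ge\mathbb E\phi(y_N)-\phi(x^*)$. Convexity of $f$ gives $\mathcal E\ge\sum_tp_t\mathbb EB(a_t)$. Writing $\mathcal E=2\mathcal E-\mathcal E$ and using (10), we obtain
$$\begin{aligned}\mathcal E&\le2\epsilon_N(x^*)+\sum_tp_t\,\mathbb E\Big[\Big\langle\frac{2\zeta_t}{w_t},a_t-x^*\Big\rangle-B(a_t)-\frac\mu8\|a_t-x^*\|^2\Big]\\&\le2\epsilon_N(x^*)+4\sum_tp_t\,\mathbb E\Gamma(2\zeta_t/w_t).\end{aligned}$$
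Lemma 4(b) now gives (11). ∎

Call the pause *admissible* if $P=0$, or if $P\le\min(N/2,N-K)$. In that case $k_N=N-P\ge N/2$. From $r\ge e^{2/K}$ and Lemma 4(c),
$$W_N\ge\frac{N^2}8e^{2P/K},\qquad\sum_tp_t\alpha_t\le\frac8N.\tag{13}$$
By Lemma 1(b), the last term of (11) is then at most
$$4\sum_tp_t(1+64N\alpha_t)\,\omega(N^{-1/2})\le C\,\omega(N^{-1/2}),\qquad C=2052.$$
Substituting into (11) proves the next two theorems. In the first, $W_N=N(N+1)/2$.

**Theorem 1.** *Let $\psi$ be convex and $\mu=0$. Take $\lambda_t\equiv1$, $P=0$ and any $b>0$. Then, for every $N$,*
$$\mathbb E\phi(y_N)-\phi(x^*)\le\frac{32LD^2}{N^2}+\frac{2bD^2}{\sqrt N}+C\,\omega(N^{-1/2}).$$

The noise term does not increase as $b$ decreases. A smaller $b$ only costs more proximal steps.

**Theorem 2.** *Let $\psi$ be convex and $\mu>0$. Take $\lambda_t\equiv1$ and an admissible pause. Then*
$$\mathbb E\phi(y_N)-\phi(x^*)\le\frac{128L\|x^*-x_1\|^2}{N^2}e^{-2P/K}+C\,\omega(N^{-1/2}).$$

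With $P=0$, the algorithm does not need to know $N$. With $K=\lceil12\sqrt\kappa\rceil$, $N\ge2K$ and $P=\lfloor N/2\rfloor$, the first term decays as $e^{-\Omega(N/\sqrt\kappa)}$.

The supremum over $v$ in $\omega$ can be removed at a logarithmic cost in sample size.

**Theorem 3.** *Let $\psi$ be convex and $\mu>0$. Take $\lambda_t\equiv1$, $12\sqrt\kappa\le K\le N$ and $P=N-K$. Then*
$$\mathbb E\phi(y_N)-\phi(x^*)\le4J\Big(v^*,\frac{12}{\sqrt K}\Big)+e^{2-2N/K}\Big(\frac{32L\|x^*-x_1\|^2}{K^2}+\frac{512\operatorname{tr}\Sigma}{\mu K}\Big).$$

*Proof.* Apply (11). For $t>K$, we have $8\sqrt{\alpha_t}\le12/\sqrt K$. By Lemmas 1(c) and 4(c), the rounds $t\le K$ contribute at most
$$\frac{128\operatorname{tr}\Sigma}\mu\cdot\frac{2\alpha_KW_K}{W_N}.$$
Finally, $W_N\ge W_Ke^{2P/K}$ and $W_K\ge K^2/2$. ∎

Often the quantity of interest is the loss $f$ itself, and $\psi$ only expresses prior structure. We then let its weight decrease with the noise level.

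**Theorem 4.** *Let $\mu>0$, and let $\psi$ be convex or non-convex. Take $\lambda_t=4\sqrt{\alpha_t}$ and an admissible pause. Then*
$$\mathbb Ef(y_N)\le\inf_{u\in A}\Big\{f(u)+\frac{64L\|u-x_1\|^2}{N^2}e^{-2P/K}+\frac{512\,\delta(u)}{\mu N}\Big\}.$$

*Proof.* By Lemma 4(b) and (4), the $t$th expectation in (10) is at most $64\alpha_t\delta(u)/\mu$. Apply (13). ∎

We next show that the Jensen gap cannot be avoided near any instance.

**Theorem 5.** *Fix $v_0$ and draw $v\sim\mathcal N(v_0,\Sigma/N)$. Let $f(x)=\frac\mu2\|x\|^2-\langle v,x\rangle$, and let the $\Delta_t$ be independent $\mathcal N(0,\Sigma)$ vectors. The output $y$ of any randomized algorithm that observes $N$ stochastic gradients satisfies*
$$\mathbb E[\phi(y)-\min\phi]\ge(1-2^{-1/2})\,J(v_0,N^{-1/2}).$$

*Proof.* Whatever the queries, the observations are equivalent to $v-\Delta_1,\dots,v-\Delta_N$. Let $\bar\Delta$ be the average noise. The vectors $v-v_0$ and $-\bar\Delta$ are independent and identically distributed, and they are independent of the residuals $\Delta_t-\bar\Delta$. Hence the posterior mean of $v$ is
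$$m=v_0+\tfrac12(v-v_0-\bar\Delta)\sim\mathcal N(v_0,\Sigma/(2N)).$$
We have $\min\phi=-h(v)$. Given the observations and the algorithm's randomness, the expectation of $\phi(y)$ is
$$\psi(y)+\frac\mu2\|y\|^2-\langle m,y\rangle\ge-h(m).$$
The expected error is therefore at least $J(v_0,N^{-1/2})-J(v_0,(2N)^{-1/2})$. Lemma 1(a) completes the proof. ∎

**Corollary 2.** *Let $\psi$ be convex with domain of diameter $D$. Let $\mathcal R_N$ be the minimax expected error over all $L$-smooth, $\mu$-strongly convex $f$, with $\mathcal N(0,\Sigma)$ gradient noise. Then*
$$\tfrac14\,\omega(N^{-1/2})\ \le\ \mathcal R_N\ \le\ C\,\omega(N^{-1/2})+128LD^2/N^2.$$
*In particular, $\mathcal R_N=\Theta(\omega(N^{-1/2}))$ with universal constants whenever $N\,\omega(1)\ge LD^2$.*

*Proof.* The lower bound follows from Theorem 5. For the upper bound, use Theorem 2 with $P=0$ if $\mu>0$, and Theorem 1 with $b=LN^{-3/2}$ if $\mu=0$. For the last claim, Lemma 1(b) gives $\omega(1)/N\le2\,\omega(N^{-1/2})$. ∎

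### 3.2 Remarks

The instances in Theorem 5 are denoising problems, in which the choice of query is irrelevant. Corollary 2 therefore says that, apart from the deterministic term, smooth stochastic optimization is no harder than denoising with the same regularizer. In particular, the noise term does not depend on $L$.

Treating mini-batches separately would not give this conclusion. With $T$ batches, each has noise level $\sqrt{T/N}$, and acceleration needs $T$ at least of order $\sqrt\kappa$. Proposition 1 pays for the noise at level $1/\sqrt N$, although the gradients are taken at $N$ different points.

Several ingredients have precedents. Random perturbation comes from follow-the-perturbed-leader and its interpretation as smoothing [18, 19]. Exchanging real noise for simulated noise is close to random playout [20]. The inner loop resembles conditional gradient sliding [21]. Using spare curvature to localize an average is familiar from $Q$-aggregation and offset complexities [22, 23]. Related methods that compare a proximal output only with the solution are studied in [24].

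The improvement over SAGE has costs.

- GAGE needs a known Gaussian majorant of the noise. Heavy tails are not covered, and (2) can be better when the majorant greatly overstates the variance.
- It uses more proximal steps.
- Its output is an average, so it need not be sparse. For non-convex $A$, the output lies in the convex hull of $A$.

Our optimality claim concerns the noise term. We do not claim that the deterministic term is optimal for each individual $\psi$, and we have not optimized the constants.

### 3.3 Efficient Computation of $z_t$

It suffices to maintain
$$\Lambda_t=\sum_{i\le t}w_i\lambda_i,\qquad\Theta_t=\sum_{i\le t}\theta_i,\qquad q_t=\sum_{i\le t}\big[(\theta_i+\rho_i)x_i-w_iG_i\big].$$
Step 4 is then
$$a_{t,j}\in\arg\min_a\Big\{\Lambda_t\psi(a)+\frac{\Theta_t}2\Big\|a-\frac{q_t-\gamma_tc_{t,j}+s_tZ_{t,j}}{\Theta_t}\Big\|^2\Big\}.$$
The algorithm stores a constant number of vectors, and never computes $J$, $\omega$ or $\delta$.

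For $\mu>0$, we have $n_t=8\lceil32\kappa/k_t\rceil$. The total number of proximal steps is thus at most
$$8N+256\kappa(1+\log N+P/K).$$
For $\mu=0$, it is at most $8N+256L\sqrt N/b$. With $P=0$ and fixed $b$, every sufficiently late iteration takes eight proximal steps.

## 4 Perturbed Gradient Method for Online Learning

In round $t$, the learner plays $x_t$, and an adversary chooses a convex loss $f_t$, possibly non-smooth. The learner observes $G_t=g_t+\Delta_t$, where $g_t\in\partial f_t(x_t)$ and $\|g_t\|\le Q$. The noise satisfies (3).

---
**Algorithm 2** GAGE-based Online Learning Algorithm.

Run Algorithm 1 with $w_t=1$ and $s_t=\sqrt t$. In step 2, play $x_t=z_{t-1}$. Omit step 6.

---

**Proposition 2.** *Suppose that (5) holds and every $f_t$ is $\mu$-strongly convex, with $\mu\ge0$. Then $\zeta_t\preceq2t^{-1/2}Z$, and for every fixed $u\in A$,*
$$\begin{aligned}&\sum_{t=1}^N\mathbb E\big[f_t(x_t)-f_t(u)+\lambda_t(\psi(a_t)-\psi(u))\big]\\&\quad\le\sum_{t=1}^N\mathbb E\Big[\frac{4Q^2}{\gamma_t}+\frac{\theta_t+\rho_t-\mu}2\|u-x_t\|^2-\frac{\theta_t}4\|a_t-x_t\|^2+\langle\zeta_t,a_t-u\rangle\Big].\end{aligned}\tag{14}$$

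*Proof.* We have $\zeta_1\preceq\sqrt2\,Z$. For $t\ge2$, $s_t-s_t^-=\sqrt t-\sqrt{t-2}\le2/\sqrt t$.

The proof of Proposition 1 used neither the rule for $x_t$ when $t\ge2$ nor the fact that the $g_t$ come from a single function. Hence (6) still holds. Combine it with
$$f_t(x_t)-f_t(u)\le\langle g_t,z_t-u\rangle+\frac{4Q^2}{\gamma_t}+\frac{\gamma_t}{16}\|z_t-z_{t-1}\|^2-\frac\mu2\|u-x_t\|^2,$$
which follows from strong convexity and Young's inequality. ∎

**Theorem 6.** *Let $\psi$ be convex with domain of diameter $D$, and let $x_1$ minimize $\psi$. Set $\lambda_t=1$, $\gamma_t=4Q\sqrt t/D$ and $\theta_t=Q/(D\sqrt t)$. With $\phi_t=f_t+\psi$, for every $u\in A$,*
$$\sum_{t=1}^N\mathbb E[\phi_t(x_t)-\phi_t(u)]\le\big(5QD+4\operatorname{gw}(A)\big)\sqrt N.$$

*Proof.* The choice of $x_1$ and convexity give
$$\sum_t\mathbb E\psi(x_t)\le\sum_t\mathbb E\psi(z_t)\le\sum_t\mathbb E\psi(a_t).$$
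In (14), the first two terms on the right sum to at most $2QD\sqrt N$ and $3QD\sqrt N$, respectively. By convex order, $\mathbb E\langle\zeta_t,a_t-u\rangle\le2\operatorname{gw}(A)/\sqrt t$. Summing over $t$ gives the result. ∎

**Theorem 7.** *Let every $f_t$ be $\mu$-strongly convex with $\mu>0$, and let $\psi$ be convex or non-convex. Set $\lambda_t=2/\sqrt t$, $\gamma_t=\mu t/4$ and $\theta_t=\mu/2$. Then, for every $u\in A$,*
$$\sum_{t=1}^N\mathbb E[f_t(x_t)-f_t(u)]\le\frac{16\,(Q^2+\delta(u))}\mu(1+\log N).$$

*Proof.* The two squared-distance terms in (14) sum to at most $-\frac\mu{16}\|a_t-u\|^2$. By (4), round $t$ then contributes at most $16(Q^2+\delta(u))/(\mu t)$. ∎

Both settings use $\mathcal O(t)$ proximal steps in round $t$. The usual Euclidean regret bounds depend instead on $Q^2+\operatorname{tr}\Sigma$.

## 5 Examples

In this section, we evaluate the bounds analytically for $\Sigma=\sigma^2I$. Table 1 summarizes the results.

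Table 1: Noise terms, up to universal constants.

| structure | guarantee | from (2) | GAGE |
|---|---|---|---|
| convex set $A$, $\mu=0$ | Theorem 1 | $\sigma D\sqrt{d/N}$ | $\operatorname{gw}(A)/\sqrt N$ |
| polytope with $m$ vertices, $\mu=0$ | Theorem 1 | $\sigma D\sqrt{d/N}$ | $\sigma D\sqrt{(\log m)/N}$ |
| $s$-sparse comparator | Theorem 4 | $\sigma^2d/(\mu N)$ | $\sigma^2s\log(ed/s)/(\mu N)$ |
| $p\times p$ comparator of rank $k$ | Theorem 4 | $\sigma^2p^2/(\mu N)$ | $\sigma^2kp/(\mu N)$ |
| union of $m$ subspaces of dimension $k$ | Theorem 4 | $\sigma^2d/(\mu N)$ | $\sigma^2(k+\log m)/(\mu N)$ |

The first two rows follow from Lemma 1(c) and the Gaussian maximal inequality.

For the third row, shifting the Gaussian density gives
$$\mathbb E(|Z_i|-\beta)_+^2\le\sigma^2e^{-\beta^2/(2\sigma^2)}\qquad(\beta\ge0).\tag{15}$$
Take $\psi=\sigma\sqrt{2\log(d/s)}\,\|\cdot\|_1$. Lemma 2 and (15) then give $\delta(u)\le2\sigma^2s\log(ed/s)$ for every $s$-sparse $u$. The minimizer of $f$ need not be sparse.

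For the last two rows, let $\psi$ be the indicator of the model and apply Lemma 2. Differences of rank-$k$ matrices have rank at most $2k$, so
$$\delta(u)\le2k\,\mathbb E\|Z\|_{\rm op}^2=\mathcal O(\sigma^2kp).$$
For a union of subspaces, $a-u$ lies in one of $m$ subspaces of dimension at most $k+1$. The identity $\mathbb Ee^{\chi^2_{k+1}/4}=2^{(k+1)/2}$ gives $\delta(u)\le\sigma^2(2k+2+4\log m)$.

Finally, consider a fixed penalty $\psi=\lambda\|\cdot\|_1$, the regularizer in the experiments of [1], with $\mu>0$. Let $\beta_i=\lambda-|\nabla_if(x^*)|$ be the margin of feature $i$. Then $B(a)\ge\sum_i\beta_i|a_i-x_i^*|$, so (12) and (15) give
$$4J\Big(v^*,\frac{12}{\sqrt K}\Big)\le\frac{288\sigma^2}{\mu K}\sum_{i=1}^d\exp\Big(-\frac{K\beta_i^2}{288\sigma^2}\Big).$$
In Theorem 3, each feature with a positive margin therefore contributes exponentially little noise. The algorithm needs neither the margins nor the support.

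## 6 Conclusion

We characterized the optimal noise term of stochastic composite optimization for every convex regularizer and every Gaussian noise covariance. One accelerated algorithm attains it through Euclidean proximal steps alone. The same analysis gives instance-wise bounds, oracle inequalities for non-convex models, and regret bounds with noisy gradients. It remains open whether these guarantees can be obtained without a known noise majorant, or, for convex regularizers, with a single proximal step in every iteration.
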